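\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Cost of Linear Minimization from Projections\\ in an Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single Euclidean projection, even a coarse one, minimizes a linear function over a compact convex set to any accuracy $\eps$. We ask how many projections are needed when distance is measured in another norm, and we answer the question for every norm on $\RR^d$. Let $\kappa$ be the least integer such that the faces of the dual ball of dimension at most $\kappa$ are dense in the dual sphere. If $\kappa=0$, one projection suffices. Otherwise the deterministic complexity as $\eps\to0$ is $\kappa^2\log(1/\eps)$, up to a factor $\mathcal{O}(\log(\kappa+1))$ on either side, whatever the value of $d$. The upper bound allows coarse projections and the lower bound holds for exact ones. For $\ell_1$ and $\ell_\infty$ the Euclidean comparison is reversed: up to logarithms, a projection costs at most $d$ linear minimizations, while a linear minimization costs $d^2$ projections.
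\end{abstract}

\section{Introduction}

The Frank-Wolfe method accesses its feasible set $C$ through a linear minimization oracle (LMO), and the usual argument in its favor is that this oracle is cheaper than a projection \cite{Jaggi}. Combettes and Pokutta \cite{CP} compared the two operations on several standard sets. Woodstock \cite{Woodstock} gave a comparison valid for all compact convex sets: for large $\lambda$, the Euclidean projection of $-\lambda x$ nearly minimizes $(x,\cdot)$ over $C$. Hu \cite{Hu} showed that this remains true for a \emph{$K$-approximate projection} of $y=-\lambda x$, meaning a point $p\in C$ with
\begin{equation}\label{eq:Kproj}
\tfrac12\|p-y\|^2\le \min_{q\in C}\tfrac12\|q-y\|^2+K .
\end{equation}

Only one side of this comparison involves a norm. The LMO does not, whereas \eqref{eq:Kproj} defines a different oracle for each norm, and the norm in which a given set is easy to project onto need not be Euclidean. This raises a question that, to our knowledge, has not been studied: \emph{in a given norm, how many projections does one linear minimization cost?}

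The answer comes from derivative-free optimization. Protasov \cite{Protasov} showed that a convex function of $k$ variables can be minimized from $\mathcal{O}(k^2\log(k+1)\log(1/\eps))$ exact values. Kerger \cite{Kerger} recently proved a lower bound $\Omega(k^2/\log k)$ at accuracy of order $k^{-1/2}$, and Zhang et al.\ \cite{Zhang} obtained such a bound for randomized methods. We show that linear minimization from projections behaves like derivative-free minimization in $\kappa$ variables, where $\kappa$ is read off from the faces of the dual ball.

We prove two results.
\begin{enumerate}[(i)]
\item \textbf{Upper bound.} For any fixed $K$, an $\eps$-accurate LMO can be computed from
\[
1+\mathcal{O}\big(\kappa^2\log(\kappa+1)\log(1/\eps)\big)
\]
$K$-approximate projections. The case $\kappa=0$ includes all smooth norms and recovers the one-call conclusion of \cite{Woodstock,Hu}.
\item \textbf{Lower bound.} In every norm with $\kappa\ge1$, every deterministic algorithm needs
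\[
\Omega\Big(\frac{\kappa^2}{\log(\kappa+1)}\log(1/\eps)\Big)
\]
projections for small $\eps$, even if they are exact.
\end{enumerate}

The second result is the harder one. In a general norm, nearby faces of the dual ball need not be parallel, and a projection may reveal more than a function value. We construct sets for which each projection is certified by one value and one directional derivative of a hidden convex function. We then extend Kerger's adversary so that it withstands this extra information at every scale.

\section{Projection vs.\ Linear Minimization in a General Norm}

We write $(\cdot,\cdot)$ for the standard inner product, $|\cdot|$ for the Euclidean norm, and $\sigma_X(w)=\max_{q\in X}(w,q)$. Let $\|\cdot\|$ be any norm on $\RR^d$, with unit ball $B$, dual norm $\|\cdot\|_*$, dual ball $B^*$ and dual sphere $S^*$.

After normalizing the cost and changing its sign, an $\eps$-LMO in direction $c\in S^*$ must return $p\in C$ with $(c,p)\ge\sigma_C(c)-\eps$. We consider deterministic algorithms that know the norm, $c$, $K$ and $\eps$. They may query any $y\in\RR^d$ and receive some $p\in C$ satisfying \eqref{eq:Kproj}. Let $N_K(c,\eps)$ be the least number of queries that suffices for all nonempty compact convex $C\subset B$ and all valid answers, and let $N_K(\eps)=\sup_{c\in S^*}N_K(c,\eps)$. Only queries are counted.

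For $w\in B^*$, let $F(w)$ be the face of $B^*$ that has $w$ in its relative interior. Thus $w\pm v\in B^*$ implies $w\pm v\in F(w)$, and
\begin{equation}\label{eq:face}
(w,q)=\|q\|\quad\Longrightarrow\quad (w',q)=\|q\|\ \text{ for all } w'\in F(w).
\end{equation}
A point $p\in C$ with $p\ne y$ is nearest to $y$ if and only if some $w\in S^*$ satisfies
\begin{equation}\label{eq:cert}
(w,y-p)=\|y-p\|,\qquad (w,p)=\sigma_C(w).
\end{equation}
We call such a $w$ a \emph{certificate}. Finally, define
\[
\kappa=\min\big\{k:\ \{w\in S^*:\dim F(w)\le k\}\text{ is dense in }S^*\big\}\in\{0,\dots,d-1\}.
\]

\begin{theorem}[Cost of linear minimization]\label{thm:main}
There is an absolute constant $M$ such that the following holds for every $d$, every norm on $\RR^d$, every $K\ge0$ and $0<\eps\le\frac12$.
\begin{enumerate}[(i)]
\item If $\kappa=0$, then $N_K(\eps)=1$.
\item If $\kappa\ge1$, then
\[
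\frac{\kappa^2}{M\log(\kappa+1)}\,\log\frac1\eps\ \le\ N_K(\eps)\ \le\ M\kappa^2\log(\kappa+1)\,\log\frac1\eps ,
\]
where the lower bound requires $\eps\le\eps_0$ for some $\eps_0>0$ depending only on the norm.
\end{enumerate}
\end{theorem}

In particular, if some number of projections independent of $\eps$ suffices, then one suffices. This happens exactly when the extreme points of $B^*$ are dense in $S^*$.

\begin{eg}[Values of $\kappa$]
If $B^*$ has a facet, then $\kappa=d-1$. If $\dim F(w)$ is constant on a dense open subset of $S^*$, then $\kappa$ is that constant. The standard descriptions of the faces give the following values.
\begin{center}
\begin{tabular}{lll}
\hline
Norm & Relevant face of $B^*$ & $\kappa$\\
\hline
smooth, e.g.\ $\ell_p$ with $1<p<\infty$ & point & $0$\\
polyhedral, e.g.\ $\ell_1$ or $\ell_\infty$ & facet & $d-1$\\
$\|q\|_1+|q|$ & facet & $d-1$\\
$\max_{i\le n}|q_i|$, for $n$ blocks of any size & simplex & $n-1$\\
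spectral, on $\RR^{n\times m}$ with $n\le m$ & $n\times n$ spectrahedron & $n(n+1)/2-1$\\
nuclear, on $\RR^{n\times m}$ & smaller spectral ball & $(n-1)(m-1)$\\
\hline
\end{tabular}
\end{center}
The third norm is strictly convex, so the lower bound is not caused by ties between nearest points. The fourth and fifth show that a nonzero $\kappa$ can be far smaller than $d$.
\end{eg}

\begin{eg}[A set with cheap projections]
Let $f$ be convex and $\frac12$-Lipschitz for $\ell_1$ on $Q=[-1,1]^{d-1}$. Fix $H\ge\max_Q f$ and let $C=\{(x,t):x\in Q,\ f(x)\le t\le H\}$. If $\hat y$ denotes $y$ clipped to $Q$, the $\ell_1$ distance from $(y,s)$ to $C$ is
\[
\|y-\hat y\|_1+\min_{x\in Q}\big\{\|x-\hat y\|_1+\dist(s,[f(x),H])\big\}.
\]
The last term is $\frac12$-Lipschitz in $x$, so the minimum is at $x=\hat y$. When $f$ is a maximum of affine functions, an exact projection thus costs one matrix-vector product. The LMO for the cost $t$ is the linear program $\min_Q f$.
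\end{eg}

\paragraph{Discussion.}
The opposite reduction is classical and takes a number of calls linear in $d$, in every norm. Indeed, $\dist(y,C)=\max_{w\in B^*}\{(w,y)-\sigma_C(w)\}$, and an exact LMO supplies a value and a supergradient of this concave function. The center-of-gravity method \cite{NY} reaches accuracy $\eps$ in $\mathcal{O}(d\log((1+\|y\|)/\eps))$ calls. The same run is valid for the convex hull $C'\subset C$ of the returned points, so $\dist(y,C')\le\dist(y,C)+\eps$, and one can project onto the known set $C'$. For polyhedral norms in high dimension and small $\eps$, simulating an LMO by projections is therefore more expensive than simulating a projection by LMOs, by a factor $\Omega(d/\log d)$.

\section{From Approximate Projections to Linear Minimization}

Seen from far away, a norm looks like the support function of a face of its dual ball. The next lemma is a special case of Walsh's description of the Busemann points of a normed space \cite{Walsh}. We include the short proof.

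\begin{lem}\label{lem:horo}
Let $F$ be a nonempty proper face of $B^*$, let $X\subset\RR^d$ be compact, and let $\eta>0$. There are points $y$ of arbitrarily large norm such that
\[
\big|\,\|y+z\|-\|y\|-\sigma_F(z)\big|\le\eta\qquad\text{for all } z\in X .
\]
\end{lem}
\begin{proof}
There is a chain $B^*=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_l=F$ in which $F_j$ is exposed in $F_{j-1}$ by some $v_j$ with $\|v_j\|=1$. The directional derivative of $\sigma_{F_{j-1}}$ at $v_j$ is $\sigma_{F_j}$. Hence, uniformly on compact sets,
\[
\sigma_{F_{j-1}}(\lambda v_j+z)-\sigma_{F_{j-1}}(\lambda v_j)\to\sigma_{F_j}(z)\qquad(\lambda\to\infty).
\]
The required inequality holds for $F_0$ with $y=0$. To pass from $F_{j-1}$ to $F_j$, fix a large $\lambda$, take $y$ for $F_{j-1}$ with accuracy $\eta/3$ on $\lambda v_j+(X\cup\{0\})$, and replace it by $y+\lambda v_j$. Finally, $\sigma_F(-\mu v_1)=-\mu$, so adding the point $-\mu v_1$ to $X$ forces $\|y\|\ge\mu-\eta$.
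\end{proof}

\begin{prop}[One projection gives one function value]\label{prop:value}
Let $c\in S^*$, $F=F(c)$, $V=\operatorname{span}(F-c)$, and
\[
\varphi(z)=\min_{q\in C}\sigma_F(z-q)-(c,z).
\]
\begin{enumerate}[(a)]
\item The function $\varphi$ is convex, $2$-Lipschitz for $\|\cdot\|$, and invariant under translation by $V^\perp$. Its minimum is $-\sigma_C(c)$ and is attained in $B$.
\item For any $z$ and $\eta>0$, one $K$-approximate projection yields a point $p\in C$ and a number $\hat\varphi\in[\varphi(z),\varphi(z)+\eta]$ with $-(c,p)\le\hat\varphi$.
\end{enumerate}
\end{prop}
\begin{proof}
Convexity and the Lipschitz bound are clear. The rest of (a) follows from
\begin{equation}\label{eq:split}
\sigma_F(z-q)-(c,z)=\sigma_{F-c}(z-q)-(c,q)\ge-(c,q),
\end{equation}
in which equality holds at $z=q$.

For (b), take $y$ from Lemma~\ref{lem:horo} with $X=z-B$ and accuracy $\eta/3$. Choose it so large that $\Delta=\dist(y+z,C)\ge\|y\|-\|z\|-1>3K/\eta$. The answer $p$ to the query $y+z$ satisfies $\|y+z-p\|\le\Delta+K/\Delta\le\Delta+\eta/3$. Therefore $\sigma_F(z-p)\le\min_{q\in C}\sigma_F(z-q)+\eta$. Put $\hat\varphi=\sigma_F(z-p)-(c,z)$ and apply \eqref{eq:split}.
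\end{proof}

The algorithm moves $c$ slightly into a face of low dimension, minimizes $\varphi$ over $V$ from its values, and returns the projection associated with the resulting point.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\eps\le\frac12$, and let $c,c'\in S^*$ satisfy $\|c-c'\|_*\le\eps/4$ and $\dim F(c')=k$. Then $N_K(c,\eps)\le1+Mk^2\log(k+1)\log(1/\eps)$ for an absolute constant $M$.
\end{theorem}

The proof is in Appendix~A.

\section{Lower Bounds with Exact Projections}

Call $c\in S^*$ \emph{$k$-regular} if $\dim F(c)=k$ and $\dim F(w)\ge k$ for all $w\in S^*$ near $c$. Near such a point, every face contains a $k$-dimensional disc of fixed size, although the direction of the disc may vary.

\begin{lem}[Flat directions]\label{lem:flat}
Let $c$ be $k$-regular with $k\ge1$, and let $\pi:\RR^d\to\RR^k$ be linear and injective on $V=\operatorname{span}(F(c)-c)$. There are $r>0$ and a neighborhood $\mathcal N$ of $c$ such that each $w\in\mathcal N\cap S^*$ admits a linear map $A:\RR^k\to\RR^d$ with
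\[
\pi A=I,\qquad w+A\xi\in F(w)\quad\text{whenever }\|\xi\|_1\le r .
\]
\end{lem}
\begin{proof}
Choose $\rho>0$ such that $\dim F(q)\ge k$ for all $q\in B^*$ with $|q-c|\le2\rho$. Let $w\in S^*$ with $|w-c|\le\rho$, and let $e_1,\dots,e_k$ be the standard basis of $\RR^k$. The subspace $E_i=\pi^{-1}(\RR e_i)$ has codimension $k-1$. Every extreme point $q$ of $B^*\cap(w+E_i)$ therefore has $\dim F(q)\le k-1$, and so $|q-w|>\rho$.

By Carath\'eodory's theorem, $w$ is a convex combination of such points in which some $q$ has weight at least $1/(d+1)$. Then $v_i=(q-w)/(d+1)$ satisfies
\[
v_i\in E_i,\qquad w\pm v_i\in B^*,\qquad |v_i|\ge\rho/(d+1).
\]
Suppose that $\pi v_i\to0$ along a sequence $w\to c$. A limit point $v\neq0$ of the $v_i$ would have $\pi v=0$ and $c\pm v\in B^*$, hence $v\in V$, which is impossible. Thus there is $r>0$ such that $|\pi v_i|\ge r$ for all $i$ and all $w$ near $c$. Set $Ae_i=v_i/(\pi v_i,e_i)$. Then $w\pm rAe_i\in F(w)$, and the claim follows by convexity.
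\end{proof}

By \eqref{eq:face}, a certificate may slide along such a disc without violating the first condition in \eqref{eq:cert}. In our construction, the second condition will use up at most one of these $k$ degrees of freedom. This leads to the following game.

Let $k\ge400$, $m=\lfloor k/2\rfloor$ and $n=k-m$. For $z=(z',z'')\in\RR^m\times\RR^n$, put $\nu(z)=\max\{\|z'\|_\infty,|z''|\}$. Let $\HH$ be the class of convex functions on $\RR^k$ that are $4$-Lipschitz for $\nu$ and equal $4\nu-5$ on $\{\nu\ge5\}$. Each $h\in\HH$ satisfies
\begin{equation}\label{eq:sandwich}
4\nu-5\le h\le\max\{15,\,4\nu-5\}.
\end{equation}
In round $j$, the adversary announces a function $h_j\in\HH$. The opponent sees it and chooses a point $z_j$, a subgradient $g_j\in\partial h_j(z_j)$ and a direction $\zeta_j\in\RR^k$. A function $h$ is \emph{consistent} with round $j$ if
\begin{equation}\label{eq:consistent}
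h(z_j)=h_j(z_j)\quad\text{and}\quad(g,\zeta_j)=(g_j,\zeta_j)\ \text{ for some }g\in\partial h(z_j).
\end{equation}

\begin{theorem}[Values and directional derivatives]\label{thm:game}
Let $k\ge400$ and $T_0=\lfloor mn/(400\log k)\rfloor$, so that $T_0\ge k^2/(2000\log k)$. For every integer $L\ge0$, the adversary can play $LT_0$ rounds and then exhibit a function $h\in\HH$ consistent with all of them, together with a point $z^*$, such that $\nu(z^*)\le2$ and
\[
h(z_j)\ge h(z^*)+10^{-4L}\qquad\text{for all }j .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
If $c$ is $k$-regular with $k\ge1$, then for all sufficiently small $\eps$,
\[
N_0(c,\eps)\ge\frac{k^2}{M\log(k+1)}\log\frac1\eps ,
\]
where $M$ is an absolute constant.
\end{theorem}

These two theorems are proved in Appendices~B and~C.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper} and the definition of $\kappa$. At least one query is needed to find any point of $C$. If $\kappa\ge1$, some nonempty open subset of $S^*$ contains no $w$ with $\dim F(w)\le\kappa-1$. By density it contains a $c$ with $\dim F(c)=\kappa$. This $c$ is $\kappa$-regular, and $N_K(\eps)\ge N_0(c,\eps)$, so Theorem~\ref{thm:lower} applies.
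\end{proof}

\section{Conclusion}

One projection can replace a linear minimization precisely in the norms whose dual ball has extreme points dense in its boundary. In every other norm, the number of projections is proportional to $\log(1/\eps)$ and nearly quadratic in $\kappa$. Our bounds leave a gap of order $\log^2(\kappa+1)$. The lower bound is proved for deterministic algorithms only, and we do not know whether it holds for randomized algorithms in every norm.

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:upper}}

We use Protasov's theorem \cite{Protasov} in the form quoted in \cite[Section~2]{Kerger}. For a continuous convex function $\varphi$ on a known convex body $W\subset\RR^k$ and $\delta\in(0,\frac12)$, a deterministic algorithm finds a point with error at most $\delta(\max_W\varphi-\min_W\varphi)$ from $\mathcal{O}(k^2\log(k+1)\log(1/\delta))$ exact values. Our values are arbitrarily accurate but not exact, so we need the following lemma.

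\begin{lem}\label{lem:robust}
Let $\FF$ be a nonempty set of continuous functions on $W$, compact in the uniform norm. Suppose that a deterministic algorithm finds an $\eps$-minimizer of each member of $\FF$ from at most $N$ exact values. Then, for some $\eta>0$, a deterministic algorithm finds a $2\eps$-minimizer of each continuous function within distance $\eta$ of $\FF$ from at most $N$ values with errors at most $\eta$.
\end{lem}
\begin{proof}
We use induction on $N$. If no query is made, take $\eta=\eps/2$. Otherwise let $z$ be the first query. For each $t$ in the compact set $\{\varphi(z):\varphi\in\FF\}$, the induction hypothesis gives a tolerance $\eta_t$ and an algorithm for $\FF_t=\{\varphi\in\FF:\varphi(z)=t\}$. By compactness there is $\rho_t>0$ such that every $\varphi\in\FF$ with $|\varphi(z)-t|\le3\rho_t$ lies within $\eta_t/2$ of $\FF_t$. Cover the set of values by finitely many intervals $(t-\rho_t,t+\rho_t)$, $t\in I$, and put $\eta=\frac12\min_{t\in I}\min\{\rho_t,\eta_t\}$.

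Let $\psi$ be within $\eta$ of some $\varphi\in\FF$. The answer $a$ at $z$ is within $2\eta$ of $\varphi(z)$, so $|a-t|\le2\rho_t$ for some $t\in I$. Any such $t$ satisfies $|\varphi(z)-t|\le3\rho_t$, so $\psi$ is within $\eta_t$ of $\FF_t$. Continue with the algorithm for $\FF_t$.
\end{proof}

Since $C\subset B$, an $\eps/2$-LMO for $c'$ is an $\eps$-LMO for $c$. Apply Proposition~\ref{prop:value} to $c'$. If $k=0$, then $\varphi$ is constant, and one query with $\eta=\eps/2$ suffices.

If $k\ge1$, let $W$ be the orthogonal projection of $B$ onto $V$. The restriction of $\varphi$ to $W$ is convex, is bounded by $3$ in absolute value, and is $2$-Lipschitz for the norm with unit ball $W$. Such functions form a compact class, and each has range at most $4$. Protasov's theorem with $\delta=\eps/32$, Lemma~\ref{lem:robust} and Proposition~\ref{prop:value} give a point $z$ with $\varphi(z)\le-\sigma_C(c')+\eps/4$ after $\mathcal{O}(k^2\log(k+1)\log(1/\eps))$ projections. One more evaluation at $z$, with $\eta=\eps/4$, returns $p\in C$ with $(c',p)\ge\sigma_C(c')-\eps/2$. \qed

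\section*{Appendix B. Proof of Theorem~\ref{thm:game}}

The max-affine family, the product of uncertainty sets, the volume count and the use of Urysohn's inequality come from Kerger \cite{Kerger}. We replace his quantile rule by the zonoid regions of Koshevoy and Mosler \cite{KM}. This lets the adversary announce a whole convex function before the opponent moves, and preserve a derivative as well as a value. Repeating a construction on smaller scales is a classical device \cite{NY}.

We use three standard facts about a convex body in $\RR^l$ \cite{Grunbaum,Schneider}. The marginals of its uniform measure are log-concave (Brunn). A halfspace containing its centroid contains at least a fraction $1/e$ of its volume (Gr\"unbaum). Its mean width is at least that of a ball of equal volume (Urysohn).

\paragraph{Step 1: the strategy for $T_0$ rounds.}
For nonempty compact convex subsets $X_1,\dots,X_m$ of the Euclidean unit ball of $\RR^n$, define
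\[
G[X_1,\dots,X_m](z)=\max\Big\{4\nu(z)-5,\ \max_{i\le m}\big(z'_i-\bar z'+\sigma_{X_i}(z'')\big)\Big\},
\]
where $\bar z'$ is the average of the coordinates of $z'$. We call the last $m$ pieces \emph{rows}. They are $3$-Lipschitz for $\nu$ and vanish at $0$, so $G[X_1,\dots,X_m]\in\HH$.

For a compact convex set $W$, let $\mu_W$ be the uniform probability measure on $W$ within its affine hull. Let $Z(W)$ be the set of barycenters of probability measures $\mu\le m\mu_W$. This is a compact convex subset of $W$ that contains the centroid. Moreover,
\begin{equation}\label{eq:tail}
\mu_W\{\theta:(\theta,v)>\sigma_{Z(W)}(v)\}<1/m\qquad\text{for all }v,
\end{equation}
since otherwise conditioning on this event would give a point $\theta\in Z(W)$ with $(\theta,v)>\sigma_{Z(W)}(v)$.

The adversary maintains sets $W_1,\dots,W_m$, all initially equal to the unit ball. In round $j$ it announces $h_j=G[Z(W_1),\dots,Z(W_m)]$. The subgradient $g_j$ is a convex combination of subgradients of the pieces active at $z_j$, one for each piece. Select at most two of these pieces whose subgradients have a convex combination $g$ with $(g,\zeta_j)=(g_j,\zeta_j)$.

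If row $i$ is selected, the second block of its subgradient is a point $\theta^\circ\in Z(W_i)$ with $(\theta^\circ,z_j'')=\sigma_{Z(W_i)}(z_j'')$. Replace $W_i$ by
\begin{equation}\label{eq:section}
\{\theta\in W_i:\ (\theta-\theta^\circ,z''_j)=(\theta-\theta^\circ,\zeta''_j)=0\}.
\end{equation}
For every other row, replace $W_i$ by $\{\theta\in W_i:(\theta,z_j'')\le\sigma_{Z(W_i)}(z''_j)\}$.

Now choose any points $\theta_i$ in the updated sets. In $G[\{\theta_1\},\dots,\{\theta_m\}]$, no piece exceeds $h_j(z_j)$ at $z_j$. The selected pieces attain this value, with subgradients whose inner products with $\zeta_j$ are unchanged. This function is therefore consistent with round $j$. Since the sets only shrink, it is also consistent with all earlier rounds.

\paragraph{Step 2: volumes.}
Let $\omega_l$ be the volume of the Euclidean unit ball of $\RR^l$, with $\omega_0=1$. Put
\[
n_i=\dim W_i,\qquad \ell_i=\log\big(\omega_{n_i}/\vol_{n_i}(W_i)\big)\ge0 .
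\]
By \eqref{eq:tail}, an unselected row keeps its dimension, and its $\ell_i$ grows by at most $\log\frac m{m-1}\le\frac{\log4}m$.

For a selected row, \eqref{eq:section} is a fiber of an orthogonal projection $\Pi$ onto a subspace of dimension $l\le2$ of the direction space of $W_i$. If $l=0$, nothing changes. Otherwise let $\varrho$ be the density of the image of $\mu_{W_i}$ under $\Pi$. It is log-concave, so $1/\varrho$ is convex on the interior of $\Pi W_i$. Write $\theta^\circ$ as the barycenter of some $\mu\le m\mu_{W_i}$. By Jensen's inequality,
\[
\frac1{\varrho(\Pi\theta^\circ)}\le\int\frac{d\mu(\theta)}{\varrho(\Pi\theta)}\le m\int\frac{d\mu_{W_i}(\theta)}{\varrho(\Pi\theta)}=m\vol_l(\Pi W_i)\le m\omega_l .
\]
The fiber thus has dimension $n_i-l$ and volume at least $\vol_{n_i}(W_i)/(m\omega_l)$. For $l=1,2$ we have $\omega_{n_i}\ge\omega_l\omega_{n_i-l}/n_i$, so $\ell_i$ grows by at most $\log(mn)\le\log(k^2/4)$.

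Each round therefore increases $\sum_i\ell_i$ by at most $4\log k$ and $\sum_i(n-n_i)$ by at most $4$. Throughout the first $T_0$ rounds, and after them,
\begin{equation}\label{eq:budget}
\sum_i\ell_i\le\frac{mn}{100},\qquad\sum_i(n-n_i)\le\frac{mn}{100}.
\end{equation}

\paragraph{Step 3: the announced functions are at least $-\frac14$.}
Let $b_i$ be the centroid of $W_i$. Every $\theta\in W_i$ with $(\theta-b_i,b_i)\ge0$ satisfies $|\theta-b_i|^2\le1-|b_i|^2$. Gr\"unbaum's inequality gives $e^{-\ell_i-1}\le e^{-n_i|b_i|^2/2}$, and hence
\[
n|b_i|^2\le2\ell_i+2+(n-n_i).
\]
By \eqref{eq:budget} and $n\ge200$, the average $\bar b$ of the $b_i$ has $|\bar b|^2\le\frac3{100}+\frac2n\le\frac1{25}$. Averaging the rows and using $b_i\in Z(W_i)$, we get
\[
h_j(z)\ge\max\{4|z''|-5,\ -|z''|/5\}\ge-\tfrac14 .
\]

\paragraph{Step 4: a consistent function reaches $-\frac34$.}
Consider the sets after round $T_0$. Let $\Gamma$ be a standard Gaussian vector in $\RR^n$, and let $\Gamma_i$ be its orthogonal projection onto the direction space of $W_i$. By symmetry, $\EE|\Gamma_i|\ge\EE(|\Gamma_i|^2/|\Gamma|)=\frac{n_i}n\EE|\Gamma|$. Urysohn's inequality gives
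\[
\EE\,\sigma_{W_i}(\Gamma)\ge e^{-\ell_i/n_i}\,\EE|\Gamma_i|\ge\frac{n_i-\ell_i}{n}\,\EE|\Gamma| .
\]
(If $n_i=0$, the two outer terms are both zero.) Averaging over $i$ and using \eqref{eq:budget}, we find that the Minkowski average of the $W_i$ contains a point $\bar\theta=\frac1m\sum_i\theta_i$, with $\theta_i\in W_i$, such that $|\bar\theta|\ge0.98$.

Let $f=G[\{\theta_1\},\dots,\{\theta_m\}]$, and define $a=(a',a'')$ by $a''=-\bar\theta/|\bar\theta|$ and $a'_i=-(\theta_i,a'')$. Every row of $f$ equals $-|\bar\theta|$ at $a$. So $f\in\HH$ is consistent with the first $T_0$ rounds, and
\[
\nu(a)=1,\qquad f(a)\le-\tfrac34,\qquad f(z_j)\ge-\tfrac14\quad(j\le T_0).
\]

\paragraph{Step 5: induction on $L$.}
For $L=0$, take $h=4\nu-5$ and $z^*=0$. For $L\ge1$, first play as above to obtain $f$ and $a$. For $\tilde h\in\HH$, define
\[
\Phi[\tilde h](z)=\max\big\{f(z),\ -\tfrac12+10^{-4}\,\tilde h\big(100(z-a)\big)\big\}.
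\]
By \eqref{eq:sandwich}, the second term is at most
\[
-\tfrac12+10^{-4}\big(15+400(\nu(z)+1)\big)\le-0.4+f(z)/100 .
\]
Thus $\Phi[\tilde h]\ge f$, with equality wherever $f\ge-\frac14$. It follows that $\Phi[\tilde h]$ belongs to $\HH$ and is consistent with the first $T_0$ rounds.

In the remaining rounds, run an inner game with the strategy for $L-1$. When it announces $\tilde h_j$, announce $\Phi[\tilde h_j]$. Put $\tilde z_j=100(z_j-a)$. The opponent's subgradient has the form
\[
g_j=\lambda g^f+(1-\lambda)10^{-2}\tilde g_j,\qquad g^f\in\partial f(z_j),\quad \tilde g_j\in\partial\tilde h_j(\tilde z_j),\quad\lambda\in[0,1],
\]
with zero weight on an inactive term. Pass $(\tilde z_j,\tilde g_j,\zeta_j)$ to the inner game.

Let the inner game end with $\tilde h$ and $\tilde z^*$, and set $h=\Phi[\tilde h]$ and $z^*=a+\tilde z^*/100$. At each later point $z_j$, both terms of the maximum keep their values. Replacing $\tilde g_j$ by the subgradient of $\tilde h$ from \eqref{eq:consistent} shows that $h$ is consistent with round $j$.

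Finally, $\nu(z^*)\le1.02$ and $f(z^*)\le-\frac34+0.08$, while $-5\le\tilde h(\tilde z^*)\le15$. Hence $h(z^*)=-\frac12+10^{-4}\tilde h(\tilde z^*)$. For $j\le T_0$ this gives $h(z_j)-h(z^*)\ge\frac15$. For $j>T_0$ it gives
\[
h(z_j)-h(z^*)\ge10^{-4}\big(\tilde h(\tilde z_j)-\tilde h(\tilde z^*)\big)\ge10^{-4L},
\]
as required. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:lower}}

Suppose that any $T$ adaptive queries can be answered so that all answers are exact projections onto one final set $C\subset B$, and none of them is $\eps$-optimal. Then $N_0(c,\eps)\ge T$. Indeed, an algorithm with fewer queries could submit its output as one more query, and a point of $C$ is its own unique projection. Repeated queries may be given their earlier answers.

Part 1 gives $N_0(c,\eps)=\Omega(\log(1/\eps))$ for all $k\ge1$, which proves the theorem for $k<400$. Part 2 treats $k\ge400$. In both parts, fix $u$ with $\|u\|=(c,u)=1$.

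\subsection*{Part 1: a logarithmic bound}

Write points as $x+tu$ with $x\in c^\perp$, and let $w^\perp$ be the orthogonal projection of $w$ onto $c^\perp$. The open cones
\[
\Omega_s=\{w:|w^\perp|<s\,(w,u)\}
\]
shrink to the ray through $c$ as $s\to0$. By regularity, there is $s_0>0$ such that $\Omega_{s_0}$ contains no extreme point of $B^*$.

We maintain a compact convex set $O\subset B$, a point $a$, and numbers $\rho>0$ and $s\in(0,s_0]$ with two properties:
\begin{enumerate}[(a)]
\item $O$ contains the cylinder $a+\{x+tu:|x|\le\rho,\ |t|\le s\rho\}$;
\item all earlier answers are exact projections onto $O$, and they lie in the cone $\Lambda=a+\{x+tu:t\le-s|x|\}$.
\end{enumerate}
Initially $O=B$, $a=0$, $s=s_0$, and $\rho=\rho_0$ is small.

Answer a query $y$ by a nearest point $p$ of $O\cap\Lambda$. If $p\ne y$, we claim that it has a certificate $w\notin\Omega_s$. A certificate $w\in\Omega_s$ is maximized over $\Lambda$ only at $a$, so in that case $p=a$. The segment from $w$ to an extreme point of $F(w)$ meets the boundary of $\Omega_s$. The meeting point is still maximized over $\Lambda$ at $a$, so by \eqref{eq:face} it is a certificate. This proves the claim.

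Replace $O$ by $O\cap\{q:(w,q)\le(w,p)\}$. The new set contains $O\cap\Lambda$, and all answers so far are exact projections onto it. Choose $\xi\in c^\perp$ with $|\xi|=1$ and $(w^\perp,\xi)=-|w^\perp|$. (If $p=y$, keep $O$ and take any unit vector $\xi\in c^\perp$.) Then set
\[
a_+=a+\tfrac\rho2\xi+\tfrac{s\rho}4u,\qquad\rho_+=\rho/8,\qquad s_+=s/2 .
\]
The new cone contains $a$ and is wider than $\Lambda$, so (b) is preserved. The new cylinder lies in the old one. If a cut was made, then $s(w,u)\le|w^\perp|$, so every $q$ in the new cylinder satisfies
\[
(w,q-p)\le(w,q-a)\le-\tfrac38\rho|w^\perp|+\tfrac5{16}\rho|w^\perp|\le0 .
\]
Thus (a) is preserved too.

After $T$ queries, take $C=O$. In the notation of the last update, every answer has $(c,p)\le(c,a)$, whereas $a_+\in C$ and $(c,a_+)-(c,a)=s\rho/4\ge s_0\rho_0\,16^{-T}$. Hence $N_0(c,\eps)\ge T$ whenever $\eps<s_0\rho_0\,16^{-T}$.

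\subsection*{Part 2: the near-quadratic bound}

\paragraph{The hard sets.}
Each hard set is the convex hull of a known ball of the norm and a small $(k+1)$-dimensional epigraph.

By \eqref{eq:face}, $(w,u)=1$ on $F(c)$, so $c\notin V=\operatorname{span}(F(c)-c)$. Choose a linear map $\pi:\RR^d\to\RR^k$ that is injective on $V$ and has $\pi c=0$. Take $r$ and $\mathcal N$ from Lemma~\ref{lem:flat}. The only point of $F(c)$ in $\ker\pi$ is $c$. By compactness, there are $s\in(0,r/8]$ and a relatively open neighborhood $U$ of $F(c)$ in $B^*$ such that
\begin{equation}\label{eq:U}
(w,u)\ge\tfrac12\ \text{ on }U,\qquad\{w\in U:\|\pi w\|_1\le s\}\subset\mathcal N .
\end{equation}

The compact set $\conv(B^*\setminus U)$ contains $0$. It is disjoint from $F(c)$, because $F(c)$ is a face. Strict separation gives $b\in\RR^d$ and $R\ge\gamma>0$ such that $(w,b)\ge R+\gamma$ on $F(c)$ and $(w,b)\le R-\gamma$ on $B^*\setminus U$. Scale $b,R,\gamma$ together so that $B_0=-b+RB\subset B$. Since $\sigma_{B_0}(w)=R-(w,b)$ on $S^*$,
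\begin{equation}\label{eq:shield}
\sigma_{B_0}(c)\le-\gamma,\qquad\sigma_{B_0}(w)\ge\gamma\quad\text{for }w\in S^*\setminus U .
\end{equation}

Put $s'=s/(4k)$, so that every element of $s'\partial h(z)$, $h\in\HH$, has $\ell_1$ norm at most $s$. For $h\in\HH$, define
\[
\Psi(z,t)=\eta\,(\pi^\top z-s'tu),\qquad P_h=\{\Psi(z,t):h(z)\le t\le19\},\qquad C_h=\conv(P_h\cup B_0).
\]
By \eqref{eq:sandwich}, we can fix $\eta>0$ so that $P_h\subset\frac\gamma2B$ for all $h\in\HH$. Then $C_h\subset B$. Note that
\begin{equation}\label{eq:pair}
(w,\Psi(z,t))=\eta\big((\pi w,z)-s't\,(w,u)\big).
\end{equation}

\paragraph{The answers.}
We take the role of the opponent in Theorem~\ref{thm:game} for $LT_0$ rounds. Answer the $j$th query $y$ by a nearest point $p$ of $C_{h_j}$, and write
\[
p=\lambda p_1+(1-\lambda)p_0,\qquad p_1=\Psi(z,t),\quad h_j(z)\le t\le19,\quad p_0\in B_0,\quad\lambda\in[0,1].
\]
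If $p\neq y$, let $w$ be a certificate. We may assume that $p_1$ maximizes $w$ over $P_{h_j}$: this is automatic if $\lambda>0$, and we are free to choose $p_1$ if $\lambda=0$. Play $z_j=z$. The vectors $g_j$ and $\zeta_j$ are specified in Case 3 below, and are arbitrary admissible choices otherwise.

Let $h$ be the adversary's final function. Since $h(z)=h_j(z)$, we have $p_1\in P_h$ and $p\in C_h$. We must show that $p$ is nearest to $y$ in $C_h$. This is clear if $p=y$, so assume $p\ne y$. If $w\in U$, then $(w,u)>0$, and \eqref{eq:pair} forces $t=h_j(z)$.

\emph{Case 1: $w\notin U$.} By \eqref{eq:shield}, $\sigma_{C_h}(w)=\sigma_{B_0}(w)=\sigma_{C_{h_j}}(w)$, so $w$ remains a certificate.

\emph{Case 2: $w\in U$ and $t=19$.} Then $\nu(z)=6$, so $h=h_j$ near $z$. Thus $(z,t)$ is a local, and hence global, maximizer of \eqref{eq:pair} on the convex set $\{h(z)\le t\le19\}$. So $\sigma_{P_h}(w)=\sigma_{P_{h_j}}(w)$, and $w$ remains a certificate.

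\emph{Case 3: $w\in U$ and $t<19$.} Let $\tau=(w,u)\in[\frac12,1]$. By \eqref{eq:pair}, $z$ is a local maximizer of $(\pi w,\cdot)-s'\tau h_j$. Hence
\[
\pi w=\tau g,\qquad g=s'g_j\ \text{ for some }g_j\in\partial h_j(z).
\]
By \eqref{eq:U}, $w\in\mathcal N$. Let $A$ be the map of Lemma~\ref{lem:flat}, and put $\alpha=A^\top u$ and $\beta=A^\top(p_1+b)$. We play this $g_j$ and the direction
\[
\zeta_j=\big(1-(\alpha,g)\big)\beta+(\beta,g)\,\alpha .
\]

By consistency, there is $\tilde g\in s'\partial h(z)$ with $(\tilde g-g,\zeta_j)=0$. Since $w\pm rAe_i\in B^*$, we have $\|\alpha\|_\infty\le1/r$. So $|(\alpha,g)|$ and $|(\alpha,\tilde g)|$ are at most $\frac18$. Define
\[
\tilde\tau=\tau\,\frac{1-(\alpha,g)}{1-(\alpha,\tilde g)}\in(0,2),\qquad\xi=\tilde\tau\tilde g-\tau g,\qquad\tilde w=w+A\xi .
\]
Then $\|\xi\|_1\le3s\le r$, so $\tilde w\in F(w)\subset S^*$. By \eqref{eq:face}, $(\tilde w,y-p)=\|y-p\|$. Direct substitution gives
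\[
(\alpha,\xi)=\tilde\tau-\tau,\qquad(\beta,\xi)=\frac{\tau\,(\tilde g-g,\zeta_j)}{1-(\alpha,\tilde g)}=0 .
\]
Consequently
\[
\pi\tilde w=\tilde\tau\tilde g,\qquad(\tilde w,u)=\tilde\tau,\qquad(\tilde w,p_1+b)=(w,p_1+b).
\]
By \eqref{eq:pair}, the first two identities show that $p_1$ maximizes $\tilde w$ over $P_h$. The third then gives
\[
\max_{q\in C_h}(\tilde w,q+b)=\max\{(w,p_1+b),R\}=\max_{q\in C_{h_j}}(w,q+b)=(w,p+b).
\]
If $\lambda<1$, then $p_0$ maximizes $w$ over $B_0$. In that case $(w,p_0+b)=R=\|p_0+b\|$, and \eqref{eq:face} gives $(\tilde w,p_0+b)=R$. So $(\tilde w,p+b)=(w,p+b)$ for every value of $\lambda$. Hence $(\tilde w,p)=\sigma_{C_h}(\tilde w)$, and $\tilde w$ is a certificate for $p$ in $C_h$.

\paragraph{The gap.}
By \eqref{eq:shield}, $(c,p_0)\le-\gamma\le(c,p_1)$. Using \eqref{eq:pair} and $\pi c=0$, the $j$th answer satisfies
\[
(c,p)\le(c,p_1)\le-\eta s'h(z_j)\le-\eta s'h(z^*)-\eta s'10^{-4L}\le\sigma_{C_h}(c)-\eta s'10^{-4L}.
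\]
Thus $N_0(c,\eps)\ge LT_0$ whenever $\eps<\eta s'10^{-4L}$. The number $\eta s'$ depends only on the norm and on $c$. For small $\eps$ we can therefore take $L\ge\frac1{10}\log(1/\eps)$, which gives
\[
N_0(c,\eps)\ge\frac{k^2}{20000\log k}\,\log\frac1\eps
\]
and proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{CP} C.~W. Combettes and S.~Pokutta, Complexity of linear minimization and projection on some sets, \emph{Oper. Res. Lett.} 49 (2021), 565--571.
\bibitem{Grunbaum} B.~Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960), 1257--1261.
\bibitem{Hu} T.~Hu, Robustness of the Frank-Wolfe method under inexact oracles and the cost of linear minimization, arXiv:2601.11548, 2026.
\bibitem{Jaggi} M.~Jaggi, Revisiting Frank-Wolfe: projection-free sparse convex optimization, \emph{Proc. ICML}, PMLR 28 (2013), 427--435.
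\bibitem{Kerger} P.~Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335, 2026.
\bibitem{KM} G.~Koshevoy and K.~Mosler, Zonoid trimming for multivariate distributions, \emph{Ann. Statist.} 25 (1997), 1998--2017.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Protasov} V.~Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, \emph{Math. Notes} 59 (1996), 69--74.
\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Walsh} C.~Walsh, The horofunction boundary of finite-dimensional normed spaces, \emph{Math. Proc. Cambridge Philos. Soc.} 142 (2007), 497--507.
\bibitem{Woodstock} Z.~Woodstock, High-precision linear minimization is no slower than projection, arXiv:2501.18454, 2025.
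\bibitem{Zhang} H.~Zhang, C.~Zhang, Z.~Qi and Z.~Lin, Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization, arXiv:2607.16558, 2026.
\end{thebibliography}
\end{document}
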